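# Speed Limits for Network Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real networks do not suspend their activity in order to grow. Bunimovich, Passey, Smith and Webb proved that every specialization of an intrinsically stable network is again intrinsically stable. We determine how far this extends when specialization takes place while the dynamics run, with each copy of an element inheriting that element's state. Our networks are strongly connected with additive interactions, and stability is measured in the maximum norm. For every excitatory network other than a single cycle, however weak its interactions, specializing over independent random bases at any fixed period almost surely makes all positive orbits unbounded. We then find two sharp limits on safe growth. A network of spectral radius $\rho<1$ stays stable if it gains on average fewer than $c_*(\rho)$ elements per time step, where $c_*$ is explicit, and no larger function of $\rho$ has this property. If the bases are unrestricted, the number of specializations that an intrinsically stable excitatory network other than a cycle can safely undergo by time $t$ is $2\log^*t+O(1)$. Finally, among rules that rescale inherited states according to the number of incoming branches, we identify those that preserve stability at every speed.

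## 1. Introduction

Brains, power grids and communication systems acquire new elements while the old ones are still at work. In such systems the *dynamics of* the network, meaning the change in its topology, and the *dynamics on* the network, meaning the change in the states of its elements, share one clock. A basic question is how quickly the first can proceed without disrupting the second.

The *specialization model* of Bunimovich, Smith and Webb [2] allows this question to be posed precisely. A set of elements, called the base, is held fixed, and the rest of the network is copied so that each copy serves one route between base elements. Bunimovich, Passey, Smith and Webb [1] showed that this operation preserves *intrinsic stability*, a spectral condition for global stability that also survives time delays [3,4]. Their theorem concerns each specialized network as an autonomous system, and they leave the full interplay of the two kinds of dynamics for later work.

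Specialization has since been linked to cluster synchronization [6]. Closest to our subject, King, Smith and Webb [5] let the stationary distribution of a stochastic linear network decide where a weight-renormalizing variant of specialization is applied. Reber and Webb [4] note that alternating between two intrinsically stable maps on a fixed space can be unstable, and give a joint spectral radius criterion that excludes this. For switched systems, including those of varying dimension, dwell-time criteria balance the decay between switches against the jump at a switch [7,8]. We use the same balance. Under specialization, however, the jumps are dictated by the evolving graph and can grow without bound, so the problem is to find out how large they become.

We let each copy begin in the current state of its original. Under this rule the theorem of [1] fails to extend in a strong sense. Take any strongly connected excitatory network that is not a cycle. Once every $T$ steps, leave each element out of the base independently with probability $q$. For every $T$ and every $q\in(0,1)$, all positive orbits are almost surely unbounded (Theorem 1). This happens although all the networks along the way have the same, arbitrarily small, spectral radius.

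Slow enough growth is safe, and we determine how slow. Measured in new elements per step, the best limit that depends only on the spectral radius $\rho$ is an explicit number $c_*(\rho)$, equal to $\log_2(1/\rho)$ for $\rho\ge1/2$ (Theorem 2). Measured by the number of specializations up to time $t$, over arbitrary bases, the limit for each intrinsically stable network of the above kind is $2\log^*t$ up to an additive constant (Theorem 3).

Section 2 sets up the model. Section 3 treats random growth, and Section 4 gives the two speed limits. Section 5 shows which rescalings of the inherited states remove these limits. The proofs are in Section 6, and Section 7 lists open questions.

## 2. Specialization of a Running Network

Graphs are finite and directed, without multiple edges. Loops are allowed, but are ignored when we speak of neighbors, degrees, paths and cycles. A *path* has distinct vertices, whereas a *walk* may repeat vertices and use loops. Length is the number of edges. A *junction* is a vertex of in-degree at least two.

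Throughout, $G$ is a strongly connected graph on $n\ge2$ vertices. If $G$ has no junction then it is a cycle, and the following operation leaves it unchanged.

**Definition 1. (Specialization [1,2])** Let $H$ be strongly connected and let $B\subseteq V(H)$ be nonempty. A *branch* is a sequence
$$b,\ e_0,\ C_1,\ e_1,\ \dots,\ C_m,\ e_m,\ b'\qquad(m\ge0).$$
Here $b,b'\in B$, the $C_i$ are distinct strongly connected components of $H-B$, and each $e_i$ is an edge from the term before it to the term after it. The part ending at $C_i$ is an *incoming branch* of $C_i$, and the part starting there is an *outgoing branch*. The *specialization* $\mathcal S_B(H)$ over the *base* $B$ is formed by taking a separate copy of every branch and identifying all copies of each base vertex.

We write $\tau$ for the map that sends each copy to its original, and we identify a base vertex with its only copy. The base $V(H)$ changes nothing. To *split* a vertex $v$ is to specialize over $V(H)\setminus\{v\}$. This replaces $v$ by one copy for each pair consisting of an in-neighbor and an out-neighbor.

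A *descendant* of $G$ is a graph $H$ obtained from $G$ by finitely many specializations. Composing the maps $\tau$ gives a projection $\pi:H\to G$.

**Definition 2. (Dynamical Network [1])** A *network* $F$ on $G$ assigns to each edge or loop $j\to i$ a $C^1$ function $f_{ij}:\mathbb R\to\mathbb R$ with bounded derivative. On a descendant $H$ it acts by
$$F^H_u(\mathbf x)=\sum_{a\to u}f_{\pi(u)\pi(a)}(x_a),$$
where the sum includes the loop at $u$ if there is one. The *stability matrix* $\Lambda$ has entry $\Lambda_{ij}=\sup|f_{ij}'|$ if $j\to i$ in $G$, and $0$ otherwise. We put $\rho(F)=\rho(\Lambda)$ and call $F$ *intrinsically stable* if $\rho(F)<1$.

By [1, Theorem 4] and its proof, each $F^H$ has the same spectral radius as $F$, and so has a globally attracting fixed point when $\rho(F)<1$. We now let the graph change along the orbit.

**Definition 3. (Growing Network)** A *growth sequence* is a sequence $H_0=G$, $H_{t+1}=\mathcal S_{B_t}(H_t)$, with maps $\tau_t:H_{t+1}\to H_t$. Write $N_t=|V(H_t)|$. The orbit of $\mathbf x^0\in\mathbb R^n$ is given by
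$$\mathbf x^{t+1}=F^{H_{t+1}}(\mathbf x^t\circ\tau_t).$$
The growing network is *stable* if $\|\mathbf x^t-\mathbf y^t\|\to0$ for any two orbits, where $\|\cdot\|$ is the maximum norm.

The inheritance rule $\mathbf x\mapsto\mathbf x\circ\tau$ is the identification of variables in [1, Definition 8], applied to the current state. The maximum norm is also the one used in [1]. Our stability results hold for all intrinsically stable networks, while our instability results concern the following class.

**Definition 4. (Excitatory Network)** The network $F$ is *excitatory* if every $f_{ij}$ is nondecreasing with $f_{ij}(0)=0$, and $f_{ij}'(0)>0$ whenever $i\ne j$.

Recurrent $\tanh$ networks with positive weights and no external inputs are of this type. An excitatory network has the zero orbit, so it is stable exactly when all orbits tend to zero. An orbit is *positive* if all entries of $\mathbf x^0$ are positive.

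**Example 2.1. (Splitting the Most Active Neuron)** Let $G$ have the edges $1\to2$, $1\to3$, $2\to3$ and $3\to1$, as in the neural network examples of [1], and let each edge carry the function $\frac23\tanh$. Then $\rho(F)\approx0.883$. Start from $(\varepsilon,\varepsilon,2\varepsilon)$ with $\varepsilon>0$, and at each step split an element whose state $M_t$ is largest.

This element is initially a junction. Whenever it is a junction, each of its out-neighbors next has state at least $\frac43\tanh M_t$, while elements of in-degree one have state at most $\frac23\tanh M_t$. Hence the most active element is always a junction, and $M_{t+1}\ge\frac43\tanh M_t$. As $\frac43\tanh s>s$ on $(0,1]$, we have $M_t>1$ for all large $t$, however small $\varepsilon$ is. Were growth stopped at any time, all activity would die out.

## 3. Stability under Random Specialization

Example 2.1 uses a well-aimed base and fairly strong interactions. Neither is needed. The random model of [1,2] selects a fixed percentage of the vertices as the base. We study the version in which vertices are selected independently.

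**Definition 5. (Random Growth)** Let $q\in(0,1)$ and let $T\ge1$ be an integer. In *round* $k=0,1,\dots$, which takes place at time $kT$, each vertex is *marked* independently with probability $q$, and the unmarked vertices form the base. The graph does not change at other times, or if all vertices are marked. We write $G_k=H_{kT}$.

**Theorem 1. (Almost Sure Loss of Stability)** *Suppose $G$ has a junction and $q\in(0,1)$. There is $\chi=\chi(G,q)>0$ with the following property. For every excitatory network on $G$ and every $T$, almost surely all positive orbits under random growth satisfy*
$$\limsup_{t\to\infty}\frac1t\log\|\mathbf x^t\|\ \ge\ \frac{\chi}{2T}.$$
*If the $f_{ij}$ are also linear, this upper limit is $+\infty$.*

The bound does not depend on the strength of the interactions. Thus no condition of the form $\rho(F)<\rho_0$ with $\rho_0>0$ can replace intrinsic stability and extend [1, Theorem 4] to random growth. The cause is topological.

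**Proposition 3.1. (Exponentially Large Hubs)** *Suppose $G$ has a junction and $q\in(0,1)$. There is $\chi=\chi(G,q)>0$ such that, almost surely, $G_k$ has a vertex of in-degree at least $e^{\chi k}$ for infinitely many $k$.*

Specializing a hub multiplies the signal it carries, and it also creates a new hub downstream. With positive probability the hub keeps pace with the signal for several rounds, which outweighs all the earlier decay.

## 4. Speed Limits for Network Growth

Let $m_t(u)$ be the number of incoming branches of the component of $H_t-B_t$ that contains $u$, with $m_t(u)=1$ for $u\in B_t$. Put $\mu_t=\max_um_t(u)$.

**Proposition 4.1. (Cost of Copying)** *For every network and every growth sequence, any two orbits satisfy*
$$\|\mathbf x^t-\mathbf y^t\|\le\mu_0\mu_1\cdots\mu_{t-1}\,\|\Lambda^t\|\,\|\mathbf x^0-\mathbf y^0\|.\tag{1}$$
*Moreover, $\mu_t\le1+N_{t+1}-N_t$.*

The *speed* of a growth sequence is $\limsup_{t\to\infty}N_t/t$. Let $\psi:[0,\infty)\to[0,\infty)$ equal $\log(1+c)$ at each integer $c$ and be linear between consecutive integers. For $0<\rho<1$ define $c_*(\rho)$ by $\psi(c_*(\rho))=\log(1/\rho)$. Explicitly,
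$$c_*(\rho)=d-1+\frac{\log\big(1/(d\rho)\big)}{\log(1+1/d)},\qquad d=\lfloor1/\rho\rfloor.$$

**Theorem 2. (Sharp Speed Limit)** *Let $0<\rho<1$.*

*(i) A network with $\rho(F)=\rho$ is stable under every growth sequence of speed $c<c_*(\rho)$, and*
$$\limsup_{t\to\infty}\|\mathbf x^t-\mathbf y^t\|^{1/t}\le\rho e^{\psi(c)}<1.$$

*(ii) For every $c>c_*(\rho)$ there are an excitatory $\tanh$ network with $\rho(F)=\rho$ and a growth sequence of speed less than $c$ under which all positive orbits satisfy $\liminf\|\mathbf x^t\|>0$. Each step either splits one vertex or leaves the graph unchanged.*

*(iii) Every excitatory network on a graph with a junction has a growth sequence of finite speed under which all positive orbits satisfy $\liminf\|\mathbf x^t\|\ge1$.*

For instance, the network of Example 2.1 is stable at every speed below $0.179$.

One may instead control when specialization happens, but not which base is used. A *schedule* is a set $\mathcal T$ of times. A growth sequence *follows* $\mathcal T$ if $B_t=V(H_t)$ for all $t\notin\mathcal T$. Let $K(t)=|\mathcal T\cap[0,t)|$. Define
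$$\operatorname{tow}(0)=1,\qquad\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)},\qquad\log^*t=\min\{j:\operatorname{tow}(j)\ge t\}.$$

**Theorem 3. (Sharp Limit on the Number of Specializations)** *There is a constant $C$, depending only on $G$, for which the following hold.*

*(i) If $K(t)\le2\log^*t-C$ for all large $t$, then every intrinsically stable network on $G$ is stable under every growth sequence that follows $\mathcal T$.*

*(ii) If $G$ has a junction and $K(t)\ge2\log^*t+C$ for infinitely many $t$, then some growth sequence following $\mathcal T$ makes all positive orbits of all excitatory networks on $G$ unbounded.*

In other words, a guarantee that covers all bases requires the $k$th specialization to wait until a time that is a tower of height $k/2+O(1)$.

## 5. Variations of State Inheritance

The instability comes from duplicating activity, so it is natural to give each copy only part of the original state. An *inheritance rule* is a function $\theta:\{1,2,\dots\}\to[0,1]$ with $\theta(1)=1$. Under this rule each copy of $u$ receives the state $\theta(m_t(u))\,x^t_u$ before $F^{H_{t+1}}$ is applied. Definition 3 is the case $\theta\equiv1$.

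**Theorem 4. (Safe Inheritance Rules)** *The rule $\theta$ keeps every intrinsically stable network, on every strongly connected graph, stable under every growth sequence if and only if $\theta(m)\le1/m$ for all $m$. In that case*
$$\|\mathbf x^t-\mathbf y^t\|\le\|\Lambda^t\|\,\|\mathbf x^0-\mathbf y^0\|.$$

Rescaling to compensate for duplication is a familiar idea. It is applied to weights in [5] and in the Net2Net construction [9]. The rule $\theta(m)=1/m$ is also a counterpart of [1, Theorem 2(iii)], where an eigenvector entry is shared among the copies that have a common outgoing branch. Theorem 4 says that, when the interactions are left unchanged, no milder rule of this form suffices.

## 6. Lifted Walks and Proofs

A *lift* of a walk in $H$ is a walk in $\mathcal S_B(H)$ that $\tau$ maps onto it. Part (ii) of the next lemma is known in symbolic dynamics as the absence of diamonds [10, Section 8.1].

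**Lemma 1. (Lifting)**

*(i) A walk in $H$ with both ends in $B$ has exactly one lift. Every finite walk has a lift, and $\mathcal S_B(H)$ is strongly connected. The in-degree of a base vertex does not decrease.*

*(ii) Two walks in a descendant of $G$ that have the same first vertex, the same last vertex and the same projection to $G$ are equal.*

*Proof.* (i) Cut the walk at its visits to $B$. Each piece passes through a sequence of components along specific edges. It therefore determines a branch, and it has exactly one lift in that branch. Conversely, a walk in $\mathcal S_B(H)$ between consecutive visits to $B$ stays in one branch and crosses all of its edges $e_i$, so there is no other lift.

Every finite walk in $H$ extends to one with both ends in $B$, and so has a lift. Thus the base vertices are mutually reachable in $\mathcal S_B(H)$, and every other vertex lies on a walk between base vertices. Lifting the edges into a base vertex gives the claim about its in-degree.

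(ii) For one specialization, extend both walks in the same way so that they begin and end in $B$, and apply (i). The general case follows by induction on the number of specializations. ∎

For an excitatory network, fix $\kappa\in(0,1]$ such that $f_{ij}(x)\ge\kappa\min(x,1)$ for all $x\ge0$ and all edges with $i\ne j$. Every vertex has an in-neighbor, so a positive orbit satisfies
$$x^t_u\ge\varepsilon\kappa^t\quad\text{for all }t\text{ and }u,\qquad\text{where }\varepsilon=\min(1,x^0_1,\dots,x^0_n).\tag{2}$$

**Lemma 2. (Pushing a Junction)** *Let $u_0,\dots,u_T$ be a path in $H_t$ with $T\ge1$, where $u_0,\dots,u_{T-1}\notin B_t$ and $u_T\in B_t$. Suppose $d$ in-neighbors of $u_0$ lie in $B_t$. Then $u_T$ has in-degree at least $d$ in $H_{t+1}$. If the network is excitatory, $\mathbf x^t\ge0$, and no specialization occurs at times $t+1,\dots,t+T-1$, then*
$$x^{t+T}_{u_T}\ge d\kappa^T\min(x^t_{u_0},1).$$
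*For linear networks the minimum may be replaced by $x^t_{u_0}$.*

*Proof.* The $d$ walks $a,u_0,\dots,u_T$ with $a\in B_t$ have different first edges, so they lift to different branches. This gives $d$ paths of length $T$ that meet only at $u_T$. Each begins at a copy of $u_0$ with inherited state $x^t_{u_0}$, and all contributions to the dynamics are nonnegative. ∎

We now turn to random growth. Until the end of the proof of Proposition 3.1, walks do not use loops, a property that lifts and projections preserve. Put $p=q(1-q)^2$ and $\eta=1-p/2$.

**Lemma 3. (Separation)** *Let $\gamma,\gamma'$ be walks in a descendant of $G$, indexed by intervals containing $[-j,0]$, with $\gamma(-j)\ne\gamma'(-j)$. Run $S$ rounds, choosing lifts in each round without reference to later marks. The final lifts agree at position $0$ with probability at most $2^j\eta^S$.*

*The same bound holds conditionally on a vertex $u$ staying unmarked in all $S$ rounds, provided neither walk visits $u$ at positions $-j,\dots,0$.*

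*Proof.* Let $D$ be the least $i\ge0$ such that the current lifts differ at position $-i$. Copies of distinct vertices are distinct, so $D$ never increases.

Suppose $D>0$. Let $a\ne a'$ be the vertices at position $-D$, and let $v$ be the common vertex at position $-D+1$. These three vertices are distinct. With probability $p$, the vertex $v$ is marked while $a$ and $a'$ are not. The two lifts of $v$ then lie in branches with different first edges, so $D$ decreases. Hence each round multiplies the expectation of $2^D\mathbf 1_{D>0}$ by at most $\eta$.

In each round $u$ is unmarked with probability $1-q$, whatever has happened before. Conditioning on $u$ staying unmarked therefore leaves the law of the other marks unchanged. None of $a,a',v$ is $u$, so the same argument applies. ∎

*Proof of Proposition 3.1.* We use an entropy estimate to find many vertices at which many paths end. Some of these vertices stay in the base long enough for the paths to separate into distinct incoming edges.

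*Step 1: A stationary walk.* Let $(\gamma(i))_{i\in\mathbb Z}$ be the stationary Markov chain on $G$ in which $\gamma(i-1)$ is a uniformly random in-neighbor of $\gamma(i)$. Take it independent of the marks. Since $G$ has a junction, its entropy rate $h$ is positive.

Every cycle of $G$ contains a junction, so among any $n$ consecutive backward steps at least one is taken from a junction. Given $\gamma(0),\gamma(1),\dots$, any prescribed values of $\gamma(-1),\dots,\gamma(-j)$ thus have probability at most $2^{-\lfloor j/n\rfloor}$.

Almost surely $\gamma$ contains every finite walk of $G$ infinitely often in both directions. By Lemma 1, a two-sided walk with this property has a unique lift. The lift has the same property, because every finite walk in the specialization is part of the unique lift of a walk between base vertices. So $\gamma$ has a unique lift $\gamma_k$ to $G_k$, and lifting commutes with the shift.

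Let $\mathcal F_k$ be generated by the marks of rounds $0,\dots,k-1$. Given $\mathcal F_k$, the process $\gamma_k$ is stationary and projects to $\gamma$, so its entropy rate is at least $h$. For a stationary process, the entropy of one term given finitely many following terms is at least the entropy rate [11, Chapter 4]. The chain rule therefore gives, for each realization of $G_k$ and each $s\ge1$,
$$\mathsf H\big(\gamma_k(-s),\dots,\gamma_k(-1)\ \big|\ \gamma_k(0)\big)\ge hs.\tag{3}$$

*Step 2: The lifted walk is spread out.* Let $\gamma'$ be either an independent copy of $\gamma$ or a shift $\gamma(\cdot+r)$ with $r\ge1$. Agreement of $\gamma$ and $\gamma'$ on $[-j,0]$ prescribes $\gamma(-1),\dots,\gamma(-j)$, in terms of $\gamma'$ in the first case and of $\gamma(0),\dots,\gamma(r)$ in the second. By Step 1 and Lemma 3,
$$\mathbb P\big(\gamma_k(0)=\gamma'_k(0)\big)\le2^{-\lfloor j/n\rfloor}+2^j\eta^k.$$
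With $j=\lfloor\frac k2\log_2(1/\eta)\rfloor$, the right side is $O(e^{-2\alpha k})$ for some $\alpha=\alpha(G,q)>0$, uniformly in $r$.

Let $\nu$ be the law of $\gamma_k(0)$ given $\mathcal F_k$. Call $G_k$ *good* if
$$\sum_u\nu(u)^2\le e^{-\alpha k}\quad\text{and}\quad\mathbb P\big(\gamma_k(-k),\dots,\gamma_k(0)\text{ is not a path}\ \big|\ \mathcal F_k\big)\le e^{-\alpha k}.$$
The two left sides have expectations $O(e^{-2\alpha k})$ and $O(k^2e^{-2\alpha k})$. By Markov's inequality, $G_k$ is good with probability tending to one.

*Step 3: Many vertices receive many paths.* Choose $\sigma,\xi\in(0,1)$ such that
$$(1-q)^\sigma\ge e^{-\alpha/2}\qquad\text{and}\qquad\xi(h+\log2)<\sigma\log(1/\eta).$$
Put $S=\lfloor\sigma k\rfloor$, $s=\lfloor\xi k\rfloor$ and $W=\lceil e^{hs/2}\rceil$. Then $W^22^s\eta^S\to0$.

Condition on $\mathcal F_k$, and suppose that $G_k$ is good and has all in-degrees at most $e^k$. Let $U$ be the set of vertices at which at least $W$ paths of length $s$ end. Let $\mathcal E$ be the event that $\gamma_k(0)\in U$ or that $\gamma_k(-s),\dots,\gamma_k(0)$ is not a path.

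Given $\gamma_k(0)$, the preceding $s$ vertices can be chosen in at most $e^{ks}$ ways on $\mathcal E$, and in fewer than $W$ ways off $\mathcal E$. So (3) implies
$$hs\le\log2+\mathbb P(\mathcal E)\,ks+\log W.$$
For large $k$ this gives $\mathbb P(\mathcal E)\ge h/(3k)$, and hence $\nu(U)\ge h/(4k)$. By the Cauchy–Schwarz inequality,
$$|U|\ge\Big(\frac h{4k}\Big)^2e^{\alpha k}.$$

*Step 4: One of them becomes a hub.* Keep the same conditioning. Let $Y$ count the vertices of $U$ that stay unmarked for the next $S$ rounds. It is binomial with mean
$$M=|U|(1-q)^S\ge\Big(\frac h{4k}\Big)^2e^{\alpha k/2}\longrightarrow\infty.$$
Let $Y'$ count those among them whose in-degree in $G_{k+S}$ is less than $W$.

For $u\in U$, choose $W$ paths of length $s$ ending at $u$, indexed so that the vertex before $u$ has position $0$. Condition on $u$ staying unmarked. By Lemma 3, their lifts enter $u$ from $W$ distinct vertices, except with probability at most $W^22^s\eta^S$. Thus $\mathbb EY'=o(M)$. By the inequalities of Chebyshev and Markov, $Y>M/2>Y'$ with probability $1-o(1)$, uniformly over the graphs $G_k$ under consideration.

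So, with probability tending to one, either $G_k$ has an in-degree above $e^k$ or $G_{k+S}$ has an in-degree of at least $W$. Put $\chi=\min(1,h\xi/6)$. For large $k$, in both cases some $G_{k'}$ with $k\le k'\le2k$ has an in-degree of at least $e^{\chi k'}$. Events whose probabilities tend to one almost surely occur infinitely often. ∎

*Proof of Theorem 1.* We first note that if a strongly connected graph contains a path $P$ with $(T+1)^2$ vertices, then every vertex $u$ begins a path of length $T$. Take a shortest path $Q$ from $u$ to the first vertex of $P$. If $Q$ has length at least $T$ we are done. Otherwise cut $P$ just before each of its vertices that lies on $Q$. There are at most $T$ pieces, so one has at least $T+1$ vertices. Follow $Q$ to the start of that piece, and then follow the piece.

A good $G_k$ contains a path of length $k$, and paths lift to paths. Almost surely, then, every $G_k$ with $k$ large contains such a $P$. Call $k$ *favorable* if $G_k$ contains such a $P$ and has a vertex of in-degree at least $e^{\chi k}$. By Proposition 3.1, almost surely there are infinitely many favorable $k$.

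Let $k$ be favorable, and let $u_0$ have in-degree $d\ge e^{\chi k}$. Choose a path $u_0,\dots,u_T$. With probability $q^T(1-q)$, its first $T$ vertices are marked and its last is not. At least $d-T$ in-neighbors of $u_0$ lie off the path. If $d$ is large then, independently and with probability at least $1/2$, at least $(1-q)d/2$ of these are unmarked. When both events occur, Lemma 2 applies, and $u_T$ has in-degree at least $(1-q)d/2$ in $G_{k+1}$. We may then repeat the attempt from $u_T$.

Fix an integer $J$ with $e^{(J-1)\chi/2}\kappa^T\ge1$. Let $\mathcal E_k\in\mathcal F_{k+J}$ be the event that $k$ is favorable and $J$ consecutive attempts succeed. For large favorable $k$,
$$\mathbb P(\mathcal E_k\mid\mathcal F_k)\ge\big(q^T(1-q)/2\big)^J.$$
Lévy's extension of the Borel–Cantelli lemma [12, Section 12.15] says that adapted events almost surely occur infinitely often on the set where their one-step conditional probabilities have infinite sum. Applying it along each residue class modulo $J$ shows that almost surely $\mathcal E_k$ occurs infinitely often.

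On $\mathcal E_k$, with $k$ large, each of the $J$ multipliers supplied by Lemma 2 is at least
$$\Big(\frac{1-q}2\Big)^Je^{\chi k}\kappa^T\ge e^{\chi k/2}.$$
By (2), every positive orbit then satisfies
$$\|\mathbf x^{(k+J)T}\|\ge\min\big(e^{\chi k/2},\ e^{J\chi k/2}\varepsilon\kappa^{kT}\big)\ge\varepsilon e^{\chi k/2}.$$
This proves the first claim. For a linear network the second term of the minimum is itself a lower bound, and $J$ can be taken arbitrarily large. ∎

We next prove Proposition 4.1 in a form that covers every inheritance rule $\theta$. In this generality $\mu_t$ denotes $\max_um_t(u)\theta(m_t(u))$.

*Proof of Proposition 4.1.* Put $\delta^t_u=|x^t_u-y^t_u|$. For a walk $\omega$ in $G$ and a vertex $z$ of $H_t$, let $Z_t(\omega,z)$ be the set of first vertices of those walks in $H_t$ that end at $z$ and project to $\omega$. We show by induction on $t$ that, whenever $\omega$ begins at $i$,
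$$\sum_{u\in Z_t(\omega,z)}\delta^t_u\le\mu_0\cdots\mu_{t-1}(\Lambda^t\delta^0)_i.\tag{4}$$
Walks of length zero then give (1). For $t=0$ we have $Z_0(\omega,z)\subseteq\{i\}$, so (4) holds.

Assume (4) at time $t$. The map $\tau_t$ sends $Z_{t+1}(\omega,z)$ into $Z_t(\omega,\tau_tz)$. We claim that at most $m_t(u)$ of its members are copies of a given $u$. This is clear for $u\in B_t$, so let $u\notin B_t$.

Fix a walk from $z$ to the base. If $u'\in Z_{t+1}(\omega,z)$ is a copy of $u$, its walk to $z$ projects to a walk in $H_t$ from $u$ to $\tau_tz$ lying over $\omega$. By Lemma 1(ii), this projected walk does not depend on $u'$. Appending the projection of the fixed walk gives a walk from $u$ to $B_t$, which determines the outgoing branch of $u'$. So $u'$ is determined by its incoming branch, and the claim follows.

The differences $\tilde\delta$ of the inherited states therefore satisfy, for all $\omega$ and $z$,
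$$\sum_{a\in Z_{t+1}(\omega,z)}\tilde\delta_a\le\mu_0\cdots\mu_t(\Lambda^t\delta^0)_i.\tag{5}$$

Now $\delta^{t+1}_u\le\sum_{a\to u}\Lambda_{\pi(u)\pi(a)}\tilde\delta_a$. Sum this over $u\in Z_{t+1}(\omega,z)$. A vertex $a$ with $\pi(a)=j$ that occurs in the sum belongs to $Z_{t+1}(j\omega,z)$, where $j\omega$ is $\omega$ preceded by $j$. By Lemma 1(ii), it occurs for only one $u$. Applying (5) to each $j\omega$ bounds the sum by
$$\mu_0\cdots\mu_t\sum_j\Lambda_{ij}(\Lambda^t\delta^0)_j,$$
which is (4) at time $t+1$.

Finally, $u$ has at least $m_t(u)$ copies, and every other vertex has at least one. Hence $m_t(u)\le1+N_{t+1}-N_t$. ∎

The deterministic lower bounds need two constructions. A *petal* at $v$ is a cycle through $v$ whose other vertices, forming its *interior*, have in-degree and out-degree one. A cycle that meets the interior of a petal is that petal.

**Lemma 4. (Multiplying Petals)**

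*(i) If $G$ has a junction, then some descendant has a vertex with three petals.*

*(ii) If $v$ has $r\ge2$ petals, then splitting $v$ and specializing once more produces a vertex with $2^{r-1}$ petals.*

*Proof.* (i) We first show that a vertex $v$ of in-degree at least $r$ can be given $r$ petals. If it has fewer, some in-neighbor of $v$ lies on no petal. Take a cycle $v,z_1,\dots,z_l,v$ in which $z_l$ is that in-neighbor. It avoids the interiors of the existing petals.

Split $z_1,\dots,z_l$ in this order, each time keeping on the cycle the copy that joins its two neighbors on the cycle. The new $z_i$ has only one in-neighbor, which is not split later in this pass. So all the $z_i$ end with in-degree one. Now split $z_l,\dots,z_1$ in this order. By the symmetric argument they end with out-degree one, and splitting a vertex of in-degree one changes no in-degree. The cycle is now a petal. The old petals are intact and the in-degree of $v$ has not decreased, so we may repeat the procedure.

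It remains to produce an in-degree of three. Give a junction $v$ two petals with interiors $P_1,P_2$, and split $v$. Let $v_{ij}$ be the copy leading from $P_i$ to $P_j$. Specialize over the complement of $P_1\cup\{v_{12}\}$. The first vertex of $P_2$ now has as in-neighbors $v_{22}$ and two copies of $v_{12}$, on branches beginning at $v_{11}$ and $v_{21}$.

(ii) Let the interiors be $P_0,\dots,P_{r-1}$. Split $v$, define $v_{ij}$ as before, and fix $b\in P_0$. Let the complement of the next base consist of all vertices of the $P_i$ other than $b$, together with those $v_{ij}$ for which $i<j$ or $j=0$. This set contains no cycle, since a cycle would have to use some $v_{i0}$ and then pass through $b$. Its components are therefore single vertices. Each subset of $\{1,\dots,r-1\}$, visited in increasing order, gives a different branch from $b$ to $b$, and each of these becomes a petal. ∎

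Since $r\ge\operatorname{tow}(j)+2$ implies $2^{r-1}\ge\operatorname{tow}(j+1)+2$, there is $k_0=k_0(G)$ such that
$$k_0+2j\ \text{ specializations produce a vertex with at least }\operatorname{tow}(j)+2\text{ petals.}\tag{6}$$

For the second construction, consider a cycle $(z_i)_{i\in\mathbb Z/L}$. It is *chordless* if its own edges are the only edges between distinct vertices of the cycle. Write the in-degree and out-degree of $z_i$ as $1+a_i$ and $1+b_i$. When $z_i$ is split, the name $z_i$ passes to the copy between $z_{i-1}$ and $z_{i+1}$.

**Lemma 5. (Splitting along a Cycle)** *Splitting $z_i$ on a chordless cycle adds $(1+a_i)(1+b_i)-1$ vertices and leaves the cycle chordless. The amount $a_i$ moves from position $i$ to position $i+1$, the amount $b_i$ moves from position $i$ to position $i-1$, and no other degrees on the cycle change.*

*Proof.* Each copy of $z_i$ has one in-neighbor and one out-neighbor. Exactly $1+a_i$ copies point to $z_{i+1}$, and $z_{i-1}$ points to exactly $1+b_i$ copies. No other vertex of the cycle was adjacent to $z_i$. ∎

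*Proof of Theorem 2.* (i) The function $\psi$ is increasing and concave. By Proposition 4.1,
$$\sum_{s<t}\log\mu_s\le\sum_{s<t}\psi(N_{s+1}-N_s)\le t\,\psi(N_t/t).$$
The claim follows from (1) and $\|\Lambda^t\|^{1/t}\to\rho$.

(ii) Choose a rational $c_1\in(c_*(\rho),c)$. There are positive integers $d_1,\dots,d_r$, taking at most two consecutive values, with
$$\frac1r\sum_i(d_i-1)=c_1,\qquad\frac1r\sum_i\log d_i=\psi(c_1)>\log(1/\rho).$$
Put $k=rc_1$, and let $L>r+1$ be large.

Begin with a cycle $(z_i)_{i\in\mathbb Z/L}$. For $i=1,\dots,r$, join $z_0$ to $z_{1-i}$ by $d_i-1$ further routes of length $L$, each with its own new interior vertices. Call the result $G$, with adjacency matrix $A$. The cycle is chordless and $\sum_ib_i=k$.

Only $z_0$ has out-degree above one, and visits of a walk to $z_0$ are at least $L$ steps apart. Hence $1\le\rho(A)\le(k+1)^{1/L}$. Give every edge the function $w\tanh$, where $w=\rho/\rho(A)$. Then $\rho(F)=\rho$, and $w\to\rho$ as $L\to\infty$.

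We follow the *pulse* $s_t$, defined as the state of $z_{t\bmod L}$ at time $t$. Growth proceeds in laps of $L-1$ steps. At the start of a lap the pulse is at some position $j$. The in-degrees at positions $j,j-1,\dots,j-r+1$ form a cyclic shift $d_i,d_{i+1},\dots,d_{i-1}$ of our list, and all other in-degrees on the cycle are one. This holds at time zero.

For $L-r$ steps, split the vertex that carries the pulse. By Lemma 5, the in-degree $d_i$ travels with the pulse and ends at position $j-r$. In each of these steps $s_{t+1}\ge d_iw\tanh s_t$. Then leave the graph unchanged for $r-1$ steps, in each of which $s_{t+1}\ge w\tanh s_t$. The pulse is now at position $j-1$, and the next lap begins with $d_{i+1}$.

During a lap, the amounts $b$ move only to positions that have already been split, or to position $j-1$, which is not split in this lap. So each vertex that is split still has the out-degree it had at the start of the lap. The lap therefore adds at most $(L-r)(d_i-1)+d_ik$ vertices. Summing over $r$ consecutive laps shows that the speed is at most
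$$c_1+\frac{k(k+r)}{r(L-1)},$$
which is less than $c$ for large $L$.

These $r$ laps take $P=r(L-1)$ steps. Composing the estimates for the pulse gives $s_{(m+1)P}\ge\Phi(s_{mP})$, where $\Phi$ is smooth and increasing, $\Phi(0)=0$, and
$$\Phi'(0)=w^P\prod_id_i^{\,L-r}.$$
As $L\to\infty$, we have $P^{-1}\log\Phi'(0)\to\log\rho+\psi(c_1)>0$. For large $L$ there is thus $\delta>0$ with $\Phi(s)>s$ on $(0,\delta]$. If $s_0>0$, then $s_{mP}\ge\delta$ for all large $m$. Since $s_{t+1}\ge w\tanh s_t$ at every step, $\liminf s_t>0$.

(iii) Fix an integer $D>1/\kappa$. By (6), finitely many specializations produce a vertex $z_0$ of in-degree at least $D$. Take a cycle through $z_0$ and split its vertices in cyclic order, one per step, forever. By Lemma 2 with $T=1$, the vertex about to be split always has in-degree at least $D$, and its state satisfies $s_{t+1}\ge D\kappa\min(s_t,1)$. By (2) this state is positive, so eventually $s_t\ge1$.

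A new copy has no chords when it is created, and splitting creates no edges between surviving vertices. The cycle is therefore chordless after one full turn. From then on $\sum a_i$ and $\sum b_i$ are constant by Lemma 5, so each step adds a bounded number of vertices. ∎

The factor $2$ in Theorem 3 comes from the fact that two consecutive specializations produce only one exponential.

**Lemma 6. (Two Specializations)** *If $H$ has $N\ge2$ vertices, then a graph obtained from $H$ by two specializations has at most $2^{N^6}$ vertices.*

*Proof.* Suppose all paths in $H$ have at most $\ell$ vertices. A branch that contains components is determined by its two base vertices and a path running through its components along the edges $e_i$. So there are at most $N^{\ell+3}$ such branches, each with at most $N-1$ vertices outside the base. Thus $H'=\mathcal S_B(H)$ has at most $N^{\ell+4}$ vertices, and in particular at most $N^{N+4}$.

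A path in $H'$ has at most $|B|$ base vertices and at most $|B|+1$ stretches outside the base, each inside a single branch. Its number of vertices is at most
$$|B|+(|B|+1)(N-|B|)\le N^2.$$
Applying the first estimate to $H'$ with $\ell=N^2$, any specialization of $H'$ has at most
$$N^{(N+4)(N^2+4)}\le N^{6N^3}\le2^{N^6}$$
vertices. ∎

*Proof of Theorem 3.* (i) Let $n_0=\max(n,7)$ and $n_{j+1}=2^{n_j^6}$. Then $n_{j+1}^7\le2^{n_j^7}$, so $n_j\le\operatorname{tow}(j+j_0)$ with $j_0=\log^*(n_0^7)$. By Lemma 6,
$$N_t\le\operatorname{tow}\big(\lceil K(t)/2\rceil+j_0\big).$$
If $C\ge2j_0+2$, then $N_t\le\operatorname{tow}(\log^*t-1)<t$ for all large $t$. Hence
$$\mu_0\cdots\mu_{t-1}\le t^{K(t)}=e^{o(t)},$$
and (1) gives stability.

(ii) Carry out the construction behind (6) at the successive times of $\mathcal T$. At the $(k_0+2j+1)$th such time, say $s$, a vertex of in-degree at least $\operatorname{tow}(j)$ is split. By Lemma 2 and (2),
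$$\|\mathbf x^{s+1}\|\ge\operatorname{tow}(j)\,\varepsilon\kappa^{s+1}.$$
Let $C\ge k_0+5$. If $K(t)\ge2\log^*t+C$, take $j=\log^*t+2$. Then $s<t$ and $\operatorname{tow}(j)\ge2^{2^t}$, so
$$\max_{t'\le t}\|\mathbf x^{t'}\|\ge2^{2^t}\varepsilon\kappa^t.$$
This holds for infinitely many $t$, so the orbit is unbounded. ∎

*Proof of Theorem 4.* If $m\theta(m)\le1$ for all $m$, the general form of (1) gives the stated estimate, and hence stability.

Suppose instead that $m\theta(m)>1$ for some $m$, and choose $\rho<1$ with $\rho m\theta(m)>1$. Use the network and growth sequence from the proof of Theorem 2(ii) with $r=1$ and $d_1=m$. Every step splits a vertex with exactly $m$ incoming branches, so
$$s_{t+1}\ge mw\tanh\big(\theta(m)s_t\big).$$
For large $L$ we have $mw\theta(m)>1$, and no positive orbit tends to the zero orbit. ∎

## 7. Concluding Remarks

The spectral radius preserved in [1] governs how a network relaxes once it has stopped growing. It does not control the amplification caused by copying active elements. With unscaled inheritance, Theorems 2 and 3 give the range in which relaxation is guaranteed to prevail, and Theorem 1 shows that random growth falls outside it for excitatory networks with a junction. Dividing each state among the incoming branches restores stability at every speed.

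Several questions remain. Our instability results assume excitation and a zero rest state. With inhibition, signals can cancel, and with external inputs the elements may saturate, so we make no claim of instability in those cases. Theorem 1 concerns the most active element along a sequence of times, and we do not know how a typical element behaves. Lastly, $c_*(\rho)$ is optimal over all networks of spectral radius $\rho$. By Theorem 2, each intrinsically stable excitatory network with a junction has its own positive and finite critical speed, and it would be interesting to compute that speed from the network.

## References

[1] L. Bunimovich, D. J. Passey, D. Smith, B. Webb, Spectral and dynamic consequences of network specialization, *Int. J. Bifurcation and Chaos* 30 (2020), 2050091. Numbering follows arXiv:1908.04435.

[2] L. A. Bunimovich, D. C. Smith, B. Z. Webb, Specialization models of network growth, arXiv:1712.01788.

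[3] L. Bunimovich, B. Webb, Restrictions and stability of time-delayed dynamical networks, arXiv:1207.5815.

[4] D. Reber, B. Webb, Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays, arXiv:1906.04000.

[5] A. King, D. Smith, B. Webb, Minimal specialization: coevolution of network structure and dynamics, arXiv:2311.15084.

[6] E. Hannesson, J. Sellers, E. Walker, B. Webb, Network specialization: a topological mechanism for the emergence of cluster synchronization, *Physica A* 600 (2022).

[7] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *Proc. 38th IEEE Conference on Decision and Control* (1999), 2655–2660.

[8] M. Xue, Y. Tang, W. Ren, F. Qian, Stability of multi-dimensional switched systems with an application to open multi-agent systems, arXiv:2001.00435.

[9] T. Chen, I. Goodfellow, J. Shlens, Net2Net: accelerating learning via knowledge transfer, *ICLR* (2016).

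[10] D. Lind, B. Marcus, *An Introduction to Symbolic Dynamics and Coding*, Cambridge University Press, 1995.

[11] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[12] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
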